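# From One Initialization to Every Spectrum: Steering Full-Batch Adam with the Learning Rate Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-batch Adam with a large learning rate can give a weight matrix a heavy-tailed (HT) empirical spectral density (ESD), and the learning rate schedule affects its shape. We ask which weights, and hence which spectra, can be obtained by varying the schedule and nothing else. A schedule supplies one positive number per step, yet we prove that it gives complete control over the solution. For nondegenerate analytic over-parameterized models with square loss and a small enough stability constant $\epsilon$, Adam can be made to converge to any prescribed point of the manifold of regular interpolants that it approaches. Learning rates of order $\epsilon$ suffice. For a two-layer teacher-student network with sample size, dimension $d$ and width $h$ proportional, and $h/d$ large, the critical learning rate has order $\epsilon d$. Below it, every schedule preserves the Marchenko-Pastur law. Above it, any Gram matrix $W^\top W/h\succeq\delta I$ can be attained exactly at zero training loss, and the test loss can be chosen separately.

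## 1 Introduction

The ESDs of well-trained neural networks (NNs) are often heavy-tailed, and their tail exponents are used to predict model quality (Martin & Mahoney, 2021). Kothapalli et al. (2025) showed experimentally that such spectra arise without gradient noise. In their two-layer NN of width $h$, full-batch Adam (`FB-Adam`) with a large learning rate creates a spike in one step and a heavy tail soon afterwards. Their analysis identifies $\eta\asymp1/\sqrt h$ as the scale at which the first update matches the initialization in operator norm.

**From one schedule to all schedules.** Two of their side observations lie outside this picture. Changing the decay factor of a step schedule reshapes the ESD. Moreover, a learning rate too small to create a spike in the first step still produces a heavy tail after $10^6$ steps. This raises a question about the range of the optimizer. Fix the data, the initialization and Adam's other hyperparameters. *Which spectra can the schedule produce, and how large must the learning rate be?*

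One might expect strong restrictions, since a single scalar acts on $hd$ weights and cannot reverse the update. We show the opposite:

> *With learning rates proportional to Adam's stability constant, the schedule can select the limiting weight matrix. In particular, it can select the spectrum and the test loss independently.*

**Intuition.** If the learning rate is almost zero for a while, Adam's moments settle at the current gradient $G$. The next update is then proportional to
$$\frac{G}{1+|G|/\epsilon}=G-\frac{G\,|G|}{\epsilon}+\cdots\qquad\text{(entrywise)}.$$
Near the interpolants, the linear term lets the schedule excite any residual and then damp it again. During such an excursion, the quadratic term moves the weights along the manifold of interpolants. This term is odd, so the opposite residual gives the opposite motion. It also has one kink for each weight, and the kinks force these motions to span the tangent space. For small $\epsilon$, they dominate the drift caused by the curvature of the model.

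Our contributions are the following.

- We prove that the schedule controls the limit of `FB-Adam` in general analytic models (Theorem 4.1). The result concerns the discrete algorithm with both of its moments.
- For the two-layer NN at linear width, we prove matching bounds of order $\epsilon d$ on the learning rate needed to move the bulk of the ESD (Theorem 5.1).
- We show that every tail exponent is compatible with both near-optimal and poor test loss, from the same data and initialization (Corollary 5.2).

These are existence results. We bound neither the training time nor how small $\epsilon$ must be (see Appendix C).

## 2 Related Work

**Heavy-tailed spectra.** Wang et al. (2023) proved that gradient descent (`GD`) with a small constant step preserves the limiting ESD when $h/d$ is a large constant. They observed heavy tails under Adam and argued experimentally against a causal link with generalization. Theorem 5.1(a) extends their invariance result for the weights to Adam with arbitrary schedules. Liu (2026) derives an onset time for heavy tails under Adam, starting from a spike, within a state-evolution model with structural assumptions. Mason-Williams et al. (2026) criticize spectral metrics through function-preserving reparameterizations. Our weight matrices are produced by the optimizer itself, and their whole spectrum is prescribed.

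**Implicit bias and learning rates.** Gunasekar et al. (2018) gave examples in which the limit of steepest descent depends on the step size. The closest recent result is by Gronich & Vardi (2026). For continuous-time Adam on deep linear classifiers, they rule out margin-maximizing regularizers under weakly decaying schedules. They obtain a continuum of limits by varying the *initialization* on constructed datasets. We fix the initialization and generic data, and determine which regular interpolants the schedule can reach. Following the projection of the iterates onto a manifold of minimizers is an established technique (Arora et al., 2022; for Adam, see Zhang et al., 2026). Those works identify one drift, whereas we show that every tangent direction is available.

**Optimization as control.** Helmke & Fuhrmann (2000) studied the shifts of inverse iteration as controls, and Mudrik et al. (2026) study reachability within spans of gradients. Josz & Ouyang (2025) reach prescribed minimizers of `GD` by choosing the initial point through backward iteration, a device we also use. Our proofs further borrow Richardson steps at inverse eigenvalues (Young, 1953), generic-rank arguments for analytic systems (Jakubczyk & Sontag, 1990) and the nearest-point argument of Bony (1969). For the NN, we use path-length estimates (Oymak & Soltanolkotabi, 2019) and the idea of connecting minimizers through spare neurons (Kuditipudi et al., 2019).

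## 3 Preliminaries and Setup

**Notation.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. Weight matrices are treated as vectors in $\mathbb R^N$, so $|W|$ is the Frobenius norm. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{L^2}$ refers to $x\sim\mathcal N(0,I_d)$. Scalar functions act entrywise, and $\odot$ is the entrywise product.

**Dataset.** We use the model of Kothapalli et al. (2025). The rows $x_k$ of $X\in\mathbb R^{n\times d}$ are independent standard Gaussian vectors, and $y_k=\sigma_*(\beta^{*\top}x_k)+\xi_k$. Here $|\beta^*|=1$, the link $\sigma_*$ is Lipschitz, and the $\xi_k\sim\mathcal N(0,\rho_e^2)$ are independent with $\rho_e>0$.

**Learning.** The student is
$$f_W(x)=\frac1{\sqrt h}\sum_{i=1}^ha_i\,\sigma\Big(\frac{w_i^\top x}{\sqrt d}\Big),\qquad\sigma=\tanh,$$
where $w_i$ are the rows of $W\in\mathbb R^{h\times d}$. The entries of $a$ and $W_0$ are independent standard Gaussians. Only $W$ is trained, so $N=hd$. The residual is $r(W)=n^{-1/2}(f_W(x_k)-y_k)_{k\le n}$, and the test loss is $\mathcal L(W)=\mathbb E(f_W(x)-y)^2$.

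### 3.1 Training Procedure

The following definitions apply to any real-analytic residual map $r:\mathbb R^N\to\mathbb R^n$ with $n<N$. Put
$$R=\tfrac12|r|^2,\qquad J=Dr,\qquad G=\nabla R=J^\top r,\qquad K=JJ^\top,$$
and let $j_1,\dots,j_N$ be the columns of $J$. Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$. One `FB-Adam` step (Kingma & Ba, 2015) updates the *state* $(W_t,m_t,v_t)$ by
$$m_{t+1}=\beta_1m_t+(1-\beta_1)G(W_t),\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)G(W_t)^2,$$
$$W_{t+1}=W_t-\eta_tu_t,\qquad u_t=\frac{m_{t+1}}{\sqrt{v_{t+1}}+\epsilon}.$$
As in Kothapalli et al., there is no bias correction, and NN training starts from $m_0=v_0=0$.

### 3.2 Nondegeneracy Conditions

An *interpolant* is a zero of $r$. It is *regular* if $K$ is invertible there and the columns of $J$ are pairwise linearly independent. The regular interpolants form an analytic manifold of dimension $N-n$.

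A state is *generic* if $v>0$ and the $N$ numbers $G_e(W)^2/v_e$ are distinct and differ from $0$ and $1$.

In the NN, neurons $i\ne i'$ are *twins* if $\cosh(w_i^\top x_k/\sqrt d)/\cosh(w_{i'}^\top x_k/\sqrt d)$ does not depend on $k$. This happens, for instance, when $w_i=\pm w_{i'}$.

## 4 Steering `FB-Adam` along the Interpolation Manifold

**Theorem 4.1.** *Let $\mathcal M$ be a connected open subset of the manifold of regular interpolants. Suppose that $K\succ(3/\Gamma)I$ on $\mathcal M$ for some $\Gamma>0$, and that $K$ has distinct eigenvalues at some point of $\mathcal M$. For every compact $\mathcal C\subset\mathcal M$, there are $\epsilon_0>0$ and a neighborhood $\mathcal U\subset\mathbb R^N$ of $\mathcal C$ with the following property.*

*For every $\epsilon\in(0,\epsilon_0]$, every generic state with weights in $\mathcal U$, and every $W^\star\in\mathcal C$, some schedule with $0<\eta_t<\Gamma\epsilon$ gives $W_t\to W^\star$. If $r$ is affine, no upper bound on $\epsilon$ is needed.*

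The proof is in Appendix A. Adam's second moment makes the reachable set full-dimensional. A volume argument then finds reachable points from which the residual can be set in any direction. Excursions from these points move in every tangent direction, so the closure of the reachable set has no boundary inside the relevant part of $\mathcal M$.

**Remark.** Linear regression already separates Adam from `GD`. There the `GD` iterates stay in $W_0+\operatorname{range}J^\top$, which contains exactly one interpolant, so no schedule can change the limit. Under the hypotheses of Theorem 4.1, a schedule can send Adam to any solution.

## 5 Spectra and Generalization in the Two-Layer NN

### 5.1 The Critical Learning Rate

Assume $\beta_1^2<\beta_2$, and let $d\to\infty$ with $n/d\to\phi\in(0,\infty)$ and $h/d\to H<\infty$.

**Theorem 5.1.** *There are $c_0,C_0>0$, depending only on $\phi,\sigma_*,\rho_e,\beta_1,\beta_2$, such that for all $\delta\in(0,1/10]$, all $B\ge1$ and all sufficiently large $H$, the following hold with probability tending to one.*

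*(a) For every $\epsilon>0$ and every schedule with $0\le\eta_t\le c_0\epsilon d$,*
$$\sup_t|W_t-W_0|\le C_0\sqrt d.$$

*(b) Let $S$ consist of the first $\lceil\delta h\rceil$ neurons with $1\le|a_i|\le2$. Let $W^\star$ be any interpolant without twins whose rows in $S$ satisfy $|(W^\star-W_0)_S|\le B\sqrt d$. Its other rows are unrestricted. For all sufficiently small $\epsilon>0$, some schedule with $0<\eta_t<C_0\epsilon d/\delta$ gives $W_t\to W^\star$.*

*(c) For every symmetric $\Sigma\succeq\delta I_d$ and every $\theta\in\mathbb R^d$ with $|\theta|\le B$, there is an interpolant $W^\star$ with*
$$\frac1hW^{\star\top}W^\star=\Sigma,\qquad\|f_{W^\star}-\theta^\top x\|_{L^2}\le\delta,$$
*such that, for all sufficiently small $\epsilon>0$, some schedule with $0<\eta_t<C_0\epsilon d/\delta^2$ gives $W_t\to W^\star$.*

The proof is in Appendix B. For (a), the gradient is spread over many coordinates, which keeps the cosine between the update and the gradient bounded below. For (b), the neurons in $S$ maintain interpolation while the others move one at a time, and Theorem 4.1 applies to the resulting manifold. Part (c) constructs a suitable target.

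By Mirsky's inequality, part (a) bounds the mean squared change in the singular values of $W_t/\sqrt h$ by $C_0^2/h$. The limiting ESD is therefore Marchenko-Pastur, uniformly over time and over schedules. Together with (c), this places the transition from one attainable ESD to all ESDs supported in $[\delta,\infty)$ at
$$\eta_{\max}\asymp\epsilon d.$$
This scale vanishes with $\epsilon$. Since $\|W_1-W_0\|\le C\eta_0\sqrt{hd}$, a heavy tail requires neither a large learning rate nor a first-step spike.

### 5.2 Consequences for Generalization

The teacher in the experiments of Kothapalli et al. is $\operatorname{softplus}(z)=z/2+\log(2\cosh(z/2))$. The student is odd in $x$, so
$$\mathcal L(W)=\mathcal L_*+\|f_W-\tfrac12\beta^{*\top}x\|_{L^2}^2,\qquad\mathcal L_*=\rho_e^2+\mathbb E\log^2(2\cosh(Z/2)),$$
where $Z\sim\mathcal N(0,1)$. Taking $\theta=(\frac12+s)\beta^*$ in Theorem 5.1(c) gives the following.

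**Corollary 5.2.** *Let $\sigma_*=\operatorname{softplus}$. On the event of Theorem 5.1, for every $\Sigma\succeq\delta I_d$, every $s\in[0,B-\frac12]$ and all sufficiently small $\epsilon$, some schedule bounded by $C_0\epsilon d/\delta^2$ makes `FB-Adam` converge to an interpolant with*
$$W^{\star\top}W^\star/h=\Sigma,\qquad\Big|\sqrt{\mathcal L(W^\star)-\mathcal L_*}-s\Big|\le\delta.$$

For example, the eigenvalues $(d/i)^{1/(\alpha-1)}$, $i\le d$, give a power law with any exponent $\alpha>1$. One may instead take $\Sigma=I_d$, or retain the initial Gram matrix exactly. The top eigenvector can be parallel or orthogonal to $\beta^*$. Each choice occurs both with test loss within $\delta^2$ of the optimum and with test loss of order $B^2$.

## 6 Conclusion

When $\epsilon$ is small, learning rates of order $\epsilon$ give the schedule control of every direction along the interpolation manifold. In the two-layer NN, this makes the spectrum and the test loss separately adjustable. Correlations between heavy tails and generalization may well hold for the schedules used in practice. In this model, however, any theorem that explains them must restrict the schedule by more than an upper bound above the scale $\epsilon d$.

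## Appendix A: Proof of Theorem 4.1

Choose a connected, relatively open $\mathcal N$ with $\mathcal C\subset\mathcal N$ and with compact closure in $\mathcal M$. Fix $\epsilon$, a generic starting state, and an open set $\Omega\subset\mathbb R^N$ containing its weights.

A nonempty finite schedule is *admissible* if its entries lie in $(0,\Gamma\epsilon)$ and all its iterates lie in $\Omega$. The admissible schedules of a given length form an open set. Let $A$ be the closure in $\Omega$ of the set of their final weights. The starting weights belong to $A$. Constants in this appendix may depend on $\epsilon$ unless stated otherwise.

For scalar $g$, put $q(g)=g|g|$ and
$$\psi(g)=\frac g{1+|g|/\epsilon}=g-\frac{q(g)}\epsilon+O(|g|^3).$$
Define the $C^1$ map $T_\gamma(W)=W-\gamma\psi(G(W))$. For $\gamma\in[0,\Gamma]$, $W$ near $\overline{\mathcal N}$ and $r=r(W)$,
$$|T_\gamma W-W|\le C|r|,\qquad r(T_\gamma W)=(I-\gamma K(W))r+O(|r|^2).\tag{1}$$
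At an interpolant, $DT_\gamma=I-\gamma J^\top J$.

### A.1 Pauses

A *pause* is a step with $\eta=0$. After $k$ pauses from $(W,m,v)$, the moments are
$$G+\beta_1^k(m-G),\qquad G^2+\beta_2^k(v-G^2).\tag{2}$$

**Lemma A.1.** *If $W\in A$, $\gamma\in[0,\Gamma]$ and $T_\gamma W\in\Omega$, then $T_\gamma W\in A$.*

*Proof.* Take an admissible schedule ending at a point $W'$ near $W$. Append $k$ pauses and one step with $\eta=\gamma\epsilon$. By (2), the endpoint tends to $T_\gamma W'$ as $k\to\infty$. By continuity, an arbitrarily small perturbation makes this schedule admissible. ∎

**Lemma A.2.** *The interior of $A$ is dense in $A$. So are the endpoints of admissible schedules that end in a generic state.*

*Proof.* Since $v$ stays positive, the state after $T$ steps is analytic in $\eta\in\mathbb R^T$. Genericity is the nonvanishing of
$$\prod_eG_e(G_e^2-v_e)\prod_{e<e'}(G_e^2v_{e'}-G_{e'}^2v_e).\tag{3}$$
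A pause multiplies each $v_e/G_e^2-1$ by $\beta_2$, so it preserves genericity. Thus (3) is nonzero at $\eta=0$, and hence on a dense set of schedules. This proves the second claim.

At $\eta=0$, we have $\partial W_T/\partial\eta_{k-1}=-u^{(k)}$, where
$$u_e^{(k)}=\frac{G_e+\beta_1^k(m_e-G_e)}{s_e(\beta_2^k)+\epsilon},\qquad s_e(x)=\sqrt{G_e^2+x(v_e-G_e^2)}.$$
We show that these vectors span $\mathbb R^N$. Suppose $\ell\cdot u^{(k)}=0$ for all $k\ge1$. The functions
$$F_0(x)=\sum_e\frac{\ell_eG_e}{s_e(x)+\epsilon},\qquad F_1(x)=\sum_e\frac{\ell_e(m_e-G_e)}{s_e(x)+\epsilon}$$
are analytic near $0$ and satisfy $F_0(\beta_2^k)+\beta_1^kF_1(\beta_2^k)=0$. If $F_0\not\equiv0$, comparing leading Taylor terms as $k\to\infty$ forces $\beta_1=\beta_2^j$ for an integer $j\ge1$. Then $F_0+x^jF_1\equiv0$. In either case,
$$\sum_e\frac{\ell_eP_e(x)}{s_e(x)+\epsilon}\equiv0$$
for polynomials $P_e$ with $P_e(0)=G_e\ne0$.

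By genericity, the branch points $G_e^2/(G_e^2-v_e)$ are finite and distinct. Continuation around the $e$-th one changes the sign of $s_e$ alone. Subtracting the two identities gives $\ell_e=0$.

For large $T$, the map $\eta\mapsto W_T$ therefore has rank $N$ at $0$, and hence on a dense set. Any admissible schedule can be lengthened by tiny steps and perturbed into this set. Its endpoint is then interior to $A$. ∎

### A.2 Control of the Residual

Near $p\in\mathcal N$, we use analytic coordinates $(x,r)\in\mathbb R^{N-n}\times\mathbb R^n$ with $p=(0,0)$.

**Lemma A.3.** *Let $p\in A\cap\mathcal N$. For every neighborhood $O$ of $p$, there are $\tau>0$ and a continuous map $Y$ from the closed unit ball of $\mathbb R^n$ into $A\cap O$ such that $|r(Y(w))-\tau w|\le\tau/2$.*

*Proof.* Put $D(W)=\det[r,Kr,\dots,K^{n-1}r]$. Call $W$ *good* if $r\ne0$ and $|D(W)|\ge|r|^{n+1/4}$.

*Step 1: $A$ has good points arbitrarily near $p$.* The discriminant of $K$ is analytic on the connected manifold $\mathcal M$, so it is nonzero on a dense subset. Hence
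$$P(x,z)=\det[z,K(x,0)z,\dots,K(x,0)^{n-1}z]$$
is a nonzero analytic function. On compact sets it obeys the standard sublevel estimate $\operatorname{vol}\{|P|\le s\}\le Cs^{4\alpha}$ for some $\alpha>0$, a consequence of Weierstrass preparation. For $|z|\le1$ we have $D(x,\rho z)=\rho^nP(x,z)+O(\rho^{n+1})$. Thus, near $p$,
$$\operatorname{vol}\{W\text{ not good}:|r(W)|\le\rho\}\le C\rho^{n+\alpha}.\tag{4}$$

Let $\mu_1,\dots,\mu_l$ be the distinct eigenvalues of $K(p)$. The map $\gamma\mapsto(\prod_j(1-\gamma_j\mu_i))_{i\le l}$ vanishes at $\gamma_j=1/\mu_j$, and its derivative there is diagonal and invertible. So there are $\gamma_j\in(0,\Gamma)$ and $b\in(0,1)$ with $\prod_j(I-\gamma_jK(p))=bI$. Set $\Phi=T_{\gamma_l}\circ\dots\circ T_{\gamma_1}$. Then $\det D\Phi(p)=b^n$.

Choose $0<b_-<b<b_+<1$ with $b_+^{n+\alpha}<b_-^n$. On every sufficiently small ball around $p$, the map $\Phi$ is injective, its intermediate iterates lie in $\Omega$, and
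$$|\det D\Phi|\ge b_-^n,\qquad|r(\Phi W)|\le b_+|r(W)|,\qquad|\Phi W-W|\le C|r(W)|.$$
By Lemma A.2, there is a nonempty open $O'\subset A$ so close to $p$ that every $\Phi^k(O')$ stays in this ball. These sets lie in $A$ by Lemma A.1. They have volume at least $b_-^{nk}\operatorname{vol}(O')$ and lie in $\{|r|\le Cb_+^k\}$. By (4), they contain good points for large $k$.

*Step 2: construction of $Y$.* Let $W\in A$ be good and close to $p$, and put $\rho=|r(W)|$. Let $\lambda_i$ be the eigenvalues of $K(W)$, and let $r_i$ be the coordinates of $r(W)$ in an orthonormal eigenbasis. Since $|D|=\prod_i|r_i|\prod_{i<j}|\lambda_i-\lambda_j|$, we have
$$|\lambda_i-\lambda_j|\ge c\rho^{1/4}\quad(i\ne j),\qquad|b_i|\ge c\rho^{5/4},\qquad\text{where }b_i=r_i\prod_{j\ne i}(1-\lambda_i/\lambda_j).$$
Set $\tau=\rho^{7/4}$, $\zeta_i=\tau w_i/b_i=O(\rho^{1/2})$ and $\gamma_i=(1-\zeta_i)/\lambda_i\in(0,\Gamma)$. Define $Y(w)=T_{\gamma_n}\circ\dots\circ T_{\gamma_1}(W)$, which lies in $A\cap O$. By (1), the $i$-th coordinate of its residual is
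$$r_i\zeta_i\prod_{j\ne i}(1-\gamma_j\lambda_i)+O(\rho^2)=\tau w_i\big(1+O(\rho^{1/4})\big)+O(\rho^2).$$
The error is $O(\tau\rho^{1/4})$, which proves the lemma. ∎

**Lemma A.4.** *Let $p\in A\cap\mathcal N$. For every sufficiently small $z\in\mathbb R^n$, every $\kappa>0$ and all sufficiently large $k$, there is an orbit $W^{-k},\dots,W^0$ of $T_\Gamma$ in $A$ with*
$$|W^{-k}-p|\le\kappa,\qquad r(W^0)=z,\qquad|r(W^{-j})|\le2^{-j}|z|.$$

*Proof.* The eigenvalues of $I-\Gamma K(p)$ are below $-2$. So $T_\Gamma$ has a local inverse near $p$, which at least halves $|r|$ and moves points by at most $C|r|$. Fix a small $\varrho>0$. For small $z$ and $|x|\le\varrho$, all the points $T_\Gamma^{-k}(x,z)$ are defined and lie in $\Omega$. Their first coordinates are within $\varrho/2$ of $x$.

Take $Y$ from Lemma A.3, with image within $\kappa$ of $p$ and with first coordinates of norm at most $\varrho/2$. If $2^{-k}|z|\le\tau/2$, the map
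$$(x,w)\longmapsto\Big(x-x(T_\Gamma^{-k}(x,z))+x(Y(w)),\ \ w-\frac{r(Y(w))-r(T_\Gamma^{-k}(x,z))}\tau\Big)$$
sends $\{|x|\le\varrho\}\times\{|w|\le1\}$ continuously into itself. At a Brouwer fixed point, $T_\Gamma^{-k}(x,z)=Y(w)\in A$. Lemma A.1 puts the rest of the orbit in $A$. ∎

### A.3 Motion along the Manifold

Fix $\gamma_*\in(0,\Gamma]$, independent of $\epsilon$, with $\gamma_*K\preceq I$ on $\overline{\mathcal N}$. An *excursion* uses the steps
$$\gamma_j=\Gamma\ \ (j<0),\qquad\gamma_0=\gamma,\qquad\gamma_1=\gamma',\qquad\gamma_j=\gamma_*\ \ (j\ge2),$$
where $\gamma,\gamma'\in[0,\Gamma]$. For $p\in\overline{\mathcal N}$, define $z_0=z$ and $z_{j+1}=(I-\gamma_jK(p))z_j$ for all $j\in\mathbb Z$. This sequence decays geometrically in both directions, uniformly in $p$. Put
$$\Lambda_p(z,\gamma,\gamma')=\sum_{j\in\mathbb Z}\gamma_j\,q(J(p)^\top z_j).$$

**Lemma A.5.** *There is $c_*>0$, independent of $\epsilon$, such that for all $p\in\overline{\mathcal N}$ and all unit $\ell\in\mathbb R^N$, some excursion with $|z|\le1$ has $\ell\cdot\Lambda_p\ge c_*$.*

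*Proof.* The function $\Lambda$ is jointly continuous, and it is odd and positively homogeneous in $z$. By compactness, it suffices to show that $\ell\cdot\Lambda_p\equiv0$ forces $\ell=0$.

Put $Q(z)=\sum_e\ell_eq(j_e\cdot z)$. Exchanging $\gamma$ and $\gamma'$ changes only the terms $j=0,1$. Suppose $z$ lies on none of the hyperplanes $j_e^\perp$, and let $\gamma,\gamma'$ be small. Then $Q$ is a quadratic polynomial near $z$, and the change equals
$$\gamma Q(z)+\gamma'Q(z-\gamma Kz)-\gamma'Q(z)-\gamma Q(z-\gamma'Kz)=\gamma\gamma'(\gamma-\gamma')\sum_e\ell_e\operatorname{sign}(j_e\cdot z)(j_e\cdot Kz)^2.$$
On each chamber cut out by the hyperplanes, the last sum is a polynomial in $z$. It must therefore be the zero polynomial.

By regularity, the hyperplanes are distinct. So for each $e$ there are two chambers that differ only in the $e$-th sign. Subtracting their polynomials gives $\ell_e(j_e\cdot Kz)^2\equiv0$. Since $Kj_e\ne0$, we get $\ell_e=0$. ∎

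**Proposition A.6.** *There is $\epsilon_0>0$, independent of $\Omega$ and of the starting state, such that for $\epsilon\le\epsilon_0$ the set $A\cap\mathcal N$ is a union of components of $\mathcal N\cap\Omega$. For affine $r$, this holds for all $\epsilon$.*

*Proof.* Let $\pi$ be the nearest-point projection onto $\mathcal M$, which is smooth near $\overline{\mathcal N}$. Let $\Pi_p=D\pi(p)$ be the orthogonal projection onto $\ker J(p)$. The matrix $D\pi\,J^\top$ vanishes on $\mathcal M$, so $D\pi\,G=O(|r|^2)$. Also $|\psi(G)|\le|G|$. Taylor expansion gives, as $W\to p$,
$$\Big|\pi(T_\gamma W)-\pi(W)-\frac\gamma\epsilon\Pi_p\,q(J(p)^\top r)\Big|\le(C_*+o(1))|r|^2.\tag{5}$$
Here $C_*$ is independent of $\epsilon$ and of $p\in\overline{\mathcal N}$. For affine $r$, we may take $C_*=0$.

Let $p\in A\cap\mathcal N$, let $\ell\in\ker J(p)$ be a unit vector, and choose an excursion by Lemma A.5. For small $s>0$, apply Lemma A.4 with residual $sz$, with $\kappa=s^3$ and with $k\ge1/s$. Continue the orbit with $T_\gamma$, then $T_{\gamma'}$, and then $T_{\gamma_*}$ forever.

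By (1), the residuals satisfy $|r(W^j)|\le Cs\nu^{|j|}$ for some $\nu<1$, and $r(W^j)/s\to z_j$ for each fixed $j$. The orbit stays within $O(s)$ of $p$ and converges to a point $p_s\in A\cap\mathcal N$. Summing (5) and using dominated convergence,
$$|p_s-p|=O(s^2),\qquad\ell\cdot(p_s-p)\ge s^2\Big(\frac{c_*}\epsilon-C_*\sum_j|z_j|^2-o(1)\Big).\tag{6}$$
The sum is uniformly bounded. Choose $\epsilon_0$ so that $C_*\sum_j|z_j|^2\le c_*/(2\epsilon_0)$ always holds.

The set $A\cap\mathcal N$ is closed in $\mathcal N\cap\Omega$. Suppose it is not open at some point. Take $Y_0\in\mathcal N\setminus A$ very close to that point, and let $p$ be a nearest point of $A\cap\mathcal N$ to $Y_0$. The normal component of a short chord of $\mathcal M$ is quadratic in its length, so $b=\Pi_p(Y_0-p)\ne0$. Apply (6) with $\ell=b/|b|$. The normal component of $p_s-p$ is $O(s^4)$, so for small $s$,
$$|Y_0-p_s|^2=|Y_0-p|^2-2b\cdot(p_s-p)+O(s^4)<|Y_0-p|^2.$$
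This contradicts the choice of $p$. ∎

### A.4 Convergence to the Target

On a compact neighborhood of $\overline{\mathcal N}$, the gradient is $L$-Lipschitz and $|G|\ge c|r|$. Since $\psi$ is odd and increasing, the largest coordinate alone gives $G\cdot\psi(G)\ge|G||\psi(G)|/N$. For $\gamma=\min(\Gamma,1/(LN))$, the descent lemma yields
$$R(W)-R(T_\gamma W)\ge\frac{|G|\,|T_\gamma W-W|}{2N},\qquad\text{hence}\qquad|r(W)|-|r(T_\gamma W)|\ge c'|T_\gamma W-W|.$$
The constants do not depend on $\epsilon$. So there is a neighborhood $\mathcal U$ of $\mathcal C$, independent of $\epsilon$, from which this iteration converges to a point of $\mathcal N$. Its path has length at most $|r(W)|/c'$.

First take $\Omega=\mathbb R^N$. Lemma A.1 shows that $A$ meets $\mathcal N$, so $W^\star\in A$ by Proposition A.6. By Lemma A.2, we can reach a generic state arbitrarily near $W^\star$.

Now suppose we are at a generic state within a small distance $\varrho$ of $W^\star$. Let $\Omega$ be the ball of radius $C\varrho$ around $W^\star$, with $C$ a constant large enough that it contains the descent path. The set $\mathcal N\cap\Omega$ is connected for small $\varrho$. The same argument reaches a generic state within $\varrho/2$ of $W^\star$ without leaving $\Omega$. Concatenating these schedules gives $W_t\to W^\star$. ∎

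## Appendix B: Proof of Theorem 5.1

Here $c,C$ depend only on $\phi,\sigma_*,\rho_e,\beta_1,\beta_2$. Put $J_0=J(W_0)$ and $I_*=\{i:1\le|a_i|\le2\}$. Standard Gaussian estimates give the following with probability tending to one.

- $\|X\|^2\le Cn$ and $|x_k|_1\ge d/2$ for all $k$. No two columns of $\operatorname{sign}(X)$ are equal or opposite.
- The vectors $x_k/\sqrt d$ have norms $1+o(1)$ and pairwise inner products of size at most $d^{-2/5}$. The same holds for the vectors $w_{0,i}/\sqrt d$.
- $\sum a_i^2\le2h$, $\sum a_i^4\le4h$, $0<|a_i|\le\log h$ and $|I_*|\ge h/4$.

### B.1 Estimates on the Jacobian

Row $i$ of $J(W)^\top z$ is
$$\frac{a_i}{\sqrt{nhd}}\,X^\top\big(z\odot\sigma'(Xw_i/\sqrt d)\big).\tag{7}$$
As functions of the rows in a set $U$, both $r(W)$ and $f_W\in L^2$ have Lipschitz constant at most
$$C\Big(\frac1{hd}\sum_{i\in U}a_i^2\Big)^{1/2}.\tag{8}$$
For $r$ this follows from (7), and for $f_W$ from Cauchy-Schwarz. In particular, $\|J(W)\|\le C/\sqrt d$. Formula (7) also gives
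$$\|J(W)-J_0\|^2\le\frac C{hd}\sum_ia_i^2\min(1,|w_i-w_{0,i}|^2)\le\frac{C|W-W_0|}{d\sqrt h}.\tag{9}$$
The same bound holds with both sides restricted to any set of neurons.

Given $a$ and $X$, the initial neurons are independent and centered. So (8) and Gaussian concentration give $|r(W_0)|\le C$ with probability tending to one. Likewise, for a set $S$ as in part (b), the initial output of its neurons has root mean square at most $3\sqrt{|S|/h}$, both on the sample and in $L^2$. For $|S|\ge d$ we also have $\|W_{0,S}\|\le3\sqrt{|S|}$.

Write $g_i(z)=X^\top(z\odot\sigma'(Xw_{0,i}/\sqrt d))$.

**Lemma B.1.** *Let $U$ depend only on $a$, with $|U|\ge Cn$. With probability tending to one,*
$$\sum_{i\in U}|g_i(z)-\omega|_1\ge c\,|U|\,d\,|z|\qquad\text{for all }z\in\mathbb R^n,\ \omega\in\mathbb R^d.$$
*This remains true after any two indices are deleted.*

*Proof.* Condition on $X$. For Gaussian $w$ and $b\in\mathbb R^n$, let $F=\sum_kb_k\sigma'(w^\top x_k/\sqrt d)$. This function is $C|b|$-Lipschitz in $w$, so its centered fourth moment is at most $C|b|^4$.

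Since $\sigma'$ is not a polynomial, it has a nonzero Hermite coefficient of some order $j\ge3$. The coefficient of $\sigma'(s\,\cdot)$ stays away from zero for $s$ near $1$. The matrix with entries $(x_k^\top x_l/|x_k||x_l|)^j$ is $I+o(1)$ by Gershgorin's theorem. Projection onto the $j$-th Gaussian chaos therefore gives $\operatorname{Var}F\ge c|b|^2$. By Hölder's inequality, $\mathbb E|F-F'|\ge c|b|$ for an independent copy $F'$.

Take $|z|=1$ and $b_k=z_kX_{kl}$. Jensen's inequality gives $|b|\ge\sum_kz_k^2|X_{kl}|$. Summing over $l$ yields $\mathbb E|g_i(z)-g_{i'}(z)|_1\ge cd$ for $i\ne i'$. Moreover, $|g_i(z)-g_{i'}(z)|_1\le Cd|z|$ always.

Split $U$ into disjoint pairs, leaving out at most one index. By Hoeffding's inequality, the sum over pairs is at least $c|U|d$, except with probability $e^{-c|U|}$. A net of the sphere with small constant mesh has $e^{Cn}$ points, so the bound holds for all unit $z$. Deleting two pairs costs $O(d)$. The triangle inequality introduces $\omega$. ∎

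Taking $U=I_*$ and $\omega=0$ gives
$$|J_0^\top z|_1\ge c\sqrt h\,|z|.\tag{10}$$
Next, let $E$ be the space of matrices $\Delta$ supported on the rows in $S$ with $\sum_{i\in S}a_i\Delta_i=0$. The projection of $J_0^\top z$ onto $E$ has rows $a_i(g_i(z)-\omega)/\sqrt{nhd}$ for some $\omega$. Lemma B.1 and Cauchy-Schwarz show that the $n$-th singular value satisfies
$$s_n(J_0|_E)\ge s_0:=c\sqrt{\delta/d}.\tag{11}$$
This remains true if any two rows of $\Delta$ are required to vanish.

### B.2 Proof of Part (a)

Write $r_t=r(W_t)$. We prove by induction that
$$|r_{t+1}-r_t|\le\kappa|r_t|,\qquad|r_t|-|r_{t+1}|\ge\frac{c_1}{\sqrt d}|W_{t+1}-W_t|.\tag{12}$$
Here $\kappa$ is a small constant, and $c_1$ will not depend on $\kappa$. Choose $C_0\ge1+C/c_1$, where $|r_0|\le C$. By (9), for large $H$ we have $\|J(W)-J_0\|\le\kappa/\sqrt d$ on the ball $|W-W_0|\le C_0\sqrt d$.

Suppose (12) holds before time $t$. For $s\le t$, we then have $|W_s-W_0|\le(C_0-1)\sqrt d$ and
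$$|r_s-r_t|\le\big((1-\kappa)^{-(t-s)}-1\big)|r_t|.$$
Put $m=m_{t+1}$, $v=v_{t+1}$, $u=u_t$ and $g=|r_t|/\sqrt{Nd}$. For small $\kappa$, summing the geometric series that define the moments gives
$$\big|m-(1-\beta_1^{t+1})J_0^\top r_t\big|\le C\kappa\sqrt N\,g,\qquad\sum_ev_e\le CNg^2.\tag{13}$$
Hence $|m|\le C\sqrt N g$, and $|m|_1\ge cNg$ by (10). By Cauchy-Schwarz,
$$m\cdot u=\sum_e\frac{m_e^2}{\sqrt{v_e}+\epsilon}\ge\frac{|m|_1^2}{\sum_e(\sqrt{v_e}+\epsilon)}\ge\frac{cNg^2}{g+\epsilon}.$$
Since $\beta_1^2<\beta_2$, Cauchy-Schwarz in time gives $|u_e|\le C$. Also $|u_e|\le|m_e|/\epsilon$ and $|u|\ge m\cdot u/|m|$. Therefore
$$|u|\asymp\frac{\sqrt N\,g}{g+\epsilon},\qquad m\cdot u\ge\frac{c\,|r_t||u|}{\sqrt d}.\tag{14}$$

The step has length at most $c_0d|m|\le Cc_0\sqrt d\,|r_t|$. For small $c_0$, it stays in the ball and satisfies the first inequality in (12). Write $r_{t+1}=r_t-\eta_t\bar Ju$, where $\bar J$ averages $J$ along the step. By (13) and (14),
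$$|r_t|^2-|r_{t+1}|^2\ge(c-C\kappa)\,\frac{\eta_t|r_t||u|}{\sqrt d}.$$
For small $\kappa$, this gives the second inequality with $c_1=c/4$. Summing it proves (a). ∎

We record one consequence. By (7), row $i$ of $m$ has norm at most $C|a_i|\sqrt d\,g$. Row $i$ of $u$ thus has norm at most
$$C\sqrt d\,\min(1,|a_i|g/\epsilon)\le C(1+|a_i|)\,|u|/\sqrt h.$$
For the constant schedule $\eta_t=c_0\epsilon d$, finite path length gives $u_t\to0$, so $r_t\to0$ by (14). For large $d$, this schedule therefore converges to a point of
$$\mathcal C_0=\big\{W:\ r(W)=0,\ \ |W-W_0|\le C_0\sqrt d,\ \ \max_i|w_i-w_{0,i}|\le\log^2h\big\}.\tag{15}$$
This compact set does not depend on $\epsilon$.

### B.3 Verifying Nondegeneracy

Column $(i,l)$ of $J$ is a nonzero multiple of $\sigma'(Xw_i/\sqrt d)\odot X_{\cdot l}$, and $\sigma'=\cosh^{-2}>0$. Columns with different $l$ have sign patterns that are neither equal nor opposite. So the columns are pairwise independent exactly when there are no twins.

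**Lemma B.2.** *With probability tending to one:*

*(i) neither $W_0$ nor any point of $\mathcal C_0$ has twins;*

*(ii) $K$ has distinct eigenvalues at almost every regular interpolant;*

*(iii) for all sufficiently small $\epsilon$ and every $T\ge1$, the state at time $T$ is generic for a dense set of schedules in $\mathbb R^T$.*

*Proof.* (i) Given $W_0$, the differences $\log\cosh(w_{0,i}^\top x_k/\sqrt d)-\log\cosh(w_{0,i'}^\top x_k/\sqrt d)$ are i.i.d. in $k$ and uniformly sub-Gaussian. Their variance tends to $2\operatorname{Var}(\log\cosh Z)>0$. Bernstein's inequality and a union bound show that their empirical standard deviation is at least $c$ for all $i\ne i'$. Moving each row by at most $\log^2h$ changes it by $O(\log^2h/\sqrt d)$. For twins it would be zero.

(ii) The discriminant of $K$ is analytic in $(W,X,a)$. To see that it is nonzero, take pairwise independent $x_k$ and set $a_i=0$ for $i>n$. For $k\le n$, choose $w_k$ orthogonal to $x_k$ and to no other sample. As these rows are scaled to infinity, $K$ tends to $\operatorname{diag}(a_k^2|x_k|^2)/(nhd)$, whose entries can be made distinct.

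So for almost every $(X,a)$, the discriminant vanishes only on a null set of $W$. This set does not depend on $y$. By the coarea formula, for almost every $y$ it meets $r^{-1}(0)$ in a set of $(N-n)$-dimensional measure zero. Finally, $y$ has a conditional density because $\rho_e>0$.

(iii) Evaluate all derivatives at $W_0$. Almost surely $j_e\cdot Js\ne0$ for all $e$ and all $s\in\{\pm1\}^N$. Indeed, this analytic function of $(W_0,X,a)$ equals $\pm|j_e|^2$ when $a$ and $X$ are chosen to make $j_e$ the only nonzero column.

For $e\ne e'$, regard
$$(\nabla^2R\,s)_eG_{e'}-(\nabla^2R\,s)_{e'}G_e$$
as a polynomial in $r(W_0)$. Its linear coefficient is $(j_e\cdot Js)j_{e'}-(j_{e'}\cdot Js)j_e$, which is nonzero by (i). Since $y$ has a conditional density, almost surely all $G_e\ne0$ and, for every $s$, the ratios $(\nabla^2R\,s)_e/G_e$ are distinct.

As $\epsilon\to0$, the first update $u_0$ tends to a positive multiple of $\operatorname{sign}(G)$. For small $\epsilon$, the functions $G_e(W_0-\eta_0u_0)/G_e(W_0)$ therefore have distinct derivatives at $\eta_0=0$, where they all equal $1$. Since $v_1=(1-\beta_2)G^2$, the first state is generic for small $\eta_0>0$. Pauses preserve genericity. Thus (3), evaluated at time $T$, is a nonzero analytic function of the schedule. ∎

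**Lemma B.3.** *Let $\mathcal F$ be a level set of a smooth map on an open set of weight matrices. Suppose that along $\mathcal F$ the derivative stays surjective when any two rows are held fixed. Then the points without twins form an open, dense and connected subset of each component of $\mathcal F$.*

*Proof.* The projection of $\mathcal F$ onto any two rows is a submersion. So is the map to the six preactivations of these rows at $x_1,x_2,x_3$. For twins, the three ratios of hyperbolic cosines agree. This defines an analytic subset of $\mathbb R^6$ of dimension at most four, because four of the coordinates determine the other two up to sign.

The points with twins thus form a closed set contained in countably many submanifolds of codimension at least two. Such a set has empty interior, and by transversality, paths can be perturbed to avoid it. ∎

### B.4 Proof of Part (b)

Put $B'=\max(B,C_0)$ and $B''=CB'/\sqrt\delta$, with $C$ large. Let
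$$\mathcal O=\{W:|(W-W_0)_S|<B''\sqrt d\}.$$
For large $H$, (9) gives
$$\|(J(W)-J_0)|_E\|\le s_0/4\qquad(W\in\mathcal O).\tag{16}$$
By (11), we have $K\succ(3/\Gamma)I$ on $\mathcal O$ with $\Gamma=6/s_0^2=Cd/\delta$. Lemma B.3 applies to $\mathcal F=r^{-1}(0)\cap\mathcal O$.

*A path with bounded residual.* Let $p\in\mathcal C_0$. First move the rows in $S$ linearly from $p$ to $W^\star$. By (8), $|r|\le CB'$ throughout.

Then move the remaining rows to their targets one at a time. Moving row $i$ changes $r$ by a vector $b_i$. At every point of that move, the change has norm at most $2|a_i|/\sqrt h$. The sum of the $b_i$ has norm at most $CB'$, because $r(W^\star)=0$.

We order the rows by the classical greedy rearrangement argument. Let $\tilde b_i$ be $b_i$ minus the mean of these vectors. Since the $\tilde b_i$ sum to zero, some unused one always has nonpositive inner product with the current partial sum. Choosing it next keeps every squared partial sum below $\sum|\tilde b_i|^2\le8$. We obtain a path from $p$ to $W^\star$ on which $|r|\le B_1:=CB'$.

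*Correcting the path.* Let $P:\mathbb R^n\to E$ be a right inverse of $J_0$ with $\|P\|\le1/s_0$. For $W$ on the path, (16) shows that
$$z\longmapsto z-r(W+Pz)$$
is a contraction of the ball $|z|\le2B_1$. The points $W+Pz$ lie in $\mathcal O$ by the choice of $B''$. The fixed point is continuous in $W$ and vanishes at both ends of the path. Adding $Pz$ therefore gives a path in $\mathcal F$ from $p$ to $W^\star$.

*Steering.* Let $\mathcal M$ be the set of points without twins in the component of $\mathcal F$ containing $W^\star$. By Lemmas B.2 and B.3, Theorem 4.1 applies with $\mathcal C=\mathcal C_0\cup\{W^\star\}$. By (15), the constant schedule $c_0\epsilon d$ enters $\mathcal U$ in finite time. By Lemma B.2(iii), a slight perturbation of it does so in a generic state. Theorem 4.1 supplies the rest of the schedule. Enlarging $C_0$ gives the stated bound. ∎

### B.5 Proof of Part (c)

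Define $S$, $E$, $s_0$ and $P$ with $\delta'=\delta^2/100$ in place of $\delta$. For large $H$, choose disjoint sets $U_0,U_1,U_2,U_3\subset I_*\setminus S$ with $|U_0|=\lceil h/10\rceil$ and $|U_1|=|U_2|=|U_3|=d$.

*The Gram matrix.* Let $B_2=CB/\delta$, with $C$ large. For $\Delta\in E$ with $|\Delta|\le B_2\sqrt d$, let $V(\Delta)$ have rows
$$w_{0,i}+\Delta_i\quad(i\in S),\qquad\frac{a_i\sqrt{hd}}{\sum_{j\in U_0}a_j^2}\,\theta\quad(i\in U_0),\qquad0\quad\text{otherwise}.$$
For large $H$,
$$\|V\|\le3\sqrt{|S|}+B_2\sqrt d+B\sqrt{10d}\le\sqrt{\delta h/2}.$$
Hence $M(\Delta)=((h\Sigma-V^\top V)/3)^{1/2}\succeq\sqrt{\delta h/6}\,I$. The inequality $|Q_1^{1/2}-Q_2^{1/2}|\le|Q_1-Q_2|/(2\sqrt\lambda)$, valid for $Q_1,Q_2\succeq\lambda I$, shows that $M$ is $1$-Lipschitz.

Obtain $W(\Delta)$ from $V(\Delta)$ by filling the rows in $U_j$ with $D_jM(\Delta)$, for $j=1,2,3$. Here the $D_j$ are diagonal sign matrices. Then $W(\Delta)^\top W(\Delta)=h\Sigma$.

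Averaging over random signs shows that we can fix the $D_j$ so that, at $\Delta=0$, the output of these $3d$ neurons has mean square at most $24d/h$. This holds both on the sample and in $L^2$. By (8), their output is $C/\sqrt h$-Lipschitz in $\Delta$ in both norms.

*Interpolation.* The output of $U_0$ is bounded by $|\theta^\top x|$ and equals $\theta^\top x+O(|\theta^\top x|^3/h)$. Thus $|r(W(0))|\le CB$. By (9), the map $z\mapsto z-r(W(Pz))$ has Lipschitz constant at most
$$\frac14+\frac C{s_0\sqrt h}\le\frac12$$
on the ball $|z|\le2CB$, for large $H$. Its fixed point gives an interpolant $W=W(\Delta)$ with $|\Delta|\le B_2\sqrt d$.

*The learned function.* The initial output of $S$ has $L^2$ norm at most $0.3\delta+o(1)$. The three blocks contribute at most $C(1+B_2)/\sqrt H\le\delta/10$. It remains to show that $\Delta$ changes the output of $S$ by $o(1)$ in $L^2$.

Let $\chi=\sigma'-\mathbb E\sigma'(Z)$ and $\chi_i=\chi(w_{0,i}^\top x/\sqrt d)$. Since $\sum_{i\in S}a_i\Delta_i=0$, this change equals
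$$\frac1{\sqrt{hd}}\sum_{i\in S}a_i\,\chi_i\,\Delta_i^\top x,\tag{17}$$
up to a Taylor remainder of norm $O(|\Delta|^2/(d\sqrt h))=o(1)$. For $i\ne j$, Gaussian integration by parts gives
$$\mathbb E\big[\chi_i\chi_j(\Delta_i^\top x)(\Delta_j^\top x)\big]=(\Delta_i^\top\Delta_j)\,\mathbb E[\chi_i\chi_j]+\Delta_i^\top\mathbb E[\nabla^2(\chi_i\chi_j)]\,\Delta_j.$$
The two preactivations tend to independent standard Gaussians, uniformly over pairs, and $\mathbb E\chi(Z)=\mathbb E\chi'(Z)=0$. Every expectation on the right contains a factor $\chi$ or $\chi'$, so the right side is $o(1)|\Delta_i||\Delta_j|$. The squared norm of (17) is therefore at most $C(1+o(h))|\Delta|^2/(hd)=o(1)$. Altogether, $\|f_W-\theta^\top x\|_{L^2}\le\delta/2$ for large $d$.

*Removing twins.* We apply Lemma B.3 near $W$ to the map $(r,W^\top W)$, whose second component takes values in the symmetric matrices. Hold any two rows fixed. Some block $U_j$ with $j\ge1$ contains neither of them. Varying that block by $(D_jM)^{-\top}Q/2$ changes the Gram matrix, to first order, by any prescribed symmetric $Q$.

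In particular, take a variation $\Delta'\in E$ that vanishes on the two fixed rows. Its effect on the Gram matrix is cancelled by a block variation of norm at most $\sqrt3\,|\Delta'|$. This compensation changes $r$ by at most $C|\Delta'|/\sqrt h\le s_0|\Delta'|/4$. By (9) and (11), the derivative of $r$ is still surjective on these Gram-preserving variations. So the joint derivative is surjective.

Lemma B.3 now gives an interpolant $W^\star$ without twins, arbitrarily close to $W$, with the same Gram matrix. Part (b), applied with $\delta'$ and $B_2+1$, completes the proof. ∎

## Appendix C: Limitations and Future Work

**The size of $\epsilon$ and the training time.** The threshold $\epsilon_0$ comes from compactness. It depends on the data, the dimension and the target, so we do not claim that the default $\epsilon=10^{-8}$ suffices for a given network. The schedules depend on the whole training problem, and we give no convergence rate. The case $\epsilon=0$ is not covered.

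**The network.** Theorem 5.1 requires $h/d$ to be a large constant. Its test loss is that of the trained network with the second layer fixed. Kothapalli et al. also refit that layer by ridge regression, which we do not analyze.

**Restricted schedules.** Our construction alternates near-pauses with steps above the local stability threshold. It remains open which spectra can be reached by monotone or slowly varying schedules, and whether such a restriction forces a relation between the tail exponent and the test loss.
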